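# Continual Counting with Privacy Expiration: Optimal Maximum Error from log T to log* T

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy with expiration, a bit that arrived $d$ steps ago may suffer privacy loss $L(d)$, where $L$ is non-decreasing. Andersson, Henzinger, Pagh, Steiner and Upadhyay showed that logarithmic $L$ permits continual counting with maximum error $O(\log T)$ over $T$ steps. They asked what happens under approximate differential privacy.

We determine the optimal maximum error on binary streams for every fixed $L(d)=\Omega(\log d)$ and every fixed $\delta\in(0,1/2]$. Up to constant factors, it is the number of steps that the recursion $n_k=2^k\lceil e^{L(n_{k-1})}\rceil$ takes to get from $1$ to $T$. Linear expiration therefore gives error $\Theta(\log^*T)$. For $L(d)=c\ln(d+1)$ there is a phase transition: the error is $\Theta(\log T)$ if $c<1$, $\Theta(\sqrt{\log T})$ if $c=1$, and $\Theta(\log\log T)$ if $c>1$. The lower bounds hold for all online algorithms.

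When $L(d)-\ln d$ is non-decreasing up to a bounded term, we also find the optimal dependence on $\delta$, down to $\delta=0$. In particular, under pure privacy with $L(d)=c\ln(d+1)$, the known $O(\log T)$ bound is optimal exactly when $c<1$. For $c\ge1$ the optimum is $\Theta(\log T/\log\log T)$.

## 1 Introduction

A private continual counter reads one bit per time step and publishes an estimate of the running sum after each step [6, 9]. The standard privacy definition protects old and new bits equally. Bolot et al. [4] proposed letting the permitted privacy loss grow with the age of a bit. Linear growth, for instance, is what a system provides when it renews its privacy budget at regular intervals.

Andersson et al. [2] gave the first counters for gradual expiration. With privacy loss $O(\log d)$ at age $d$, their maximum error is $O(\log T)$. Their packing lower bound matches this when the loss stays bounded during the first $\Theta(\log T)$ steps. For an expiration function that does not depend on $T$, a gap remains: packing gives $\Omega(\log T/\log\log T)$ for logarithmic expiration and $\Omega(\sqrt{\log T})$ for linear expiration. They also left open the case of approximate privacy, where packing gives no growing bound for fixed $\delta$.

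We show how far their error bound can be improved.

- *Approximate privacy.* For fixed $\delta>0$ and expiration that is at least logarithmic, one recursion determines the optimal error. That error can grow far more slowly than under pure privacy. Our algorithm attains it on unbounded streams and with probability one.
- *Pure privacy.* For logarithmic expiration, either of the two bounds of [2] can be the right one. The constant in front of the logarithm decides which.

**Related Works.** Without expiration, the binary tree mechanism [6, 9] is now known to be optimal. Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [13] proved that, for fixed $\varepsilon<1$, the expected maximum error is $\Theta(\log^2T)$ under pure privacy and $\Theta(\log^{3/2}T)$ for small fixed $\delta>0$. Thus a constant $\delta$ does not by itself explain our rates. Earlier, Cohen et al. [7] used the online constraint to prove a logarithmic lower bound for sparse streams.

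These results concern a single privacy parameter $\varepsilon\le1$. No argument that uses only the final loss $\varepsilon=L(T)$ can give a growing bound once $L(T)\ge\ln T$, because randomized response then has constant error.

Bounded noise has been used to reduce the maximum error over many queries [8], and $\log^*$ rates are familiar from private threshold problems [5]. We know of no earlier bounds for approximate privacy with gradual expiration.

### 1.1 Our Contributions

We add a parameter $\delta$ to the definition of [2, 4] and write $L(d)$ for their $\varepsilon g(d)$. Streams are binary and are fixed in advance.

**Definition 1.1.** Let $L:\mathbb N\to\mathbb R_{\ge0}$ be non-decreasing. An online algorithm $\mathcal A$ is *$(L,\delta)$-private* if, for all $j\le\tau$, all streams $x,x'$ that differ only at time $j$, and all measurable $S\subseteq\mathbb R^\tau$,
$$\Pr[\mathcal A(x)_{\le\tau}\in S]\le e^{L(\tau-j)}\Pr[\mathcal A(x')_{\le\tau}\in S]+\delta .$$

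Let $\operatorname{err}(T,L,\delta)$ be the least integer $C\ge1$ such that some $(L,\delta)$-private algorithm has, on every stream of length $T$, maximum error at most $C$ with probability at least $2/3$. Unless stated otherwise, hidden constants may depend on $L$, but not on $T$ or $\delta$.

Define
$$n_0=1,\qquad n_k=2^k\big\lceil e^{L(n_{k-1})}\big\rceil,\qquad \kappa_L(T)=\min\{k\ge1:n_k\ge T\}.$$
Since $L$ is non-decreasing, induction gives $n_k\ge2n_{k-1}$.

**Theorem 1.2.** Let $L(d)=\Omega(\log d)$ and $0<\delta\le1/2$. There is an $(L,\delta)$-private algorithm for unbounded binary streams whose error, with probability one, is $O(\kappa_L(t)+\log(1/\delta))$ at every time $t$.

**Theorem 1.3.** For every $L$, every $T$ and every $0\le\delta\le1/2$, we have $\operatorname{err}(T,L,\delta)=\Omega(\kappa_L(T))$. The constant is absolute.

Hence $\operatorname{err}(T,L,\delta)=\Theta(\kappa_L(T))$ whenever $L(d)=\Omega(\log d)$ and $\delta\in(0,1/2]$ is fixed.

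To describe the dependence on $\delta$, call $L$ *steep* if there is a constant $c_0\ge0$ with
$$L(d')-L(d)\ge\ln(d'/d)-c_0\qquad\text{for all }d'\ge d\ge1 .$$
Put
$$\Delta=\ln\min\{T,1/\delta\},\qquad P_L(\Delta)=\min\{m\ge1:mL(m)\ge\Delta\}.$$
For $\delta=0$, the quantity $P_L(\ln T)$ is the packing bound of [2], up to a constant factor.

**Theorem 1.4.** If $L$ is steep, then for all $T\ge2$ and $0\le\delta\le1/2$,
$$\operatorname{err}(T,L,\delta)=\Theta\big(\kappa_L(T)+P_L(\Delta)\big).$$
The algorithm for this bound is given $T$ in advance.

**Corollary 1.5.** Fix $c,\varepsilon,\alpha>0$ and $\lambda>1$. For large $T$, uniformly in $0\le\delta\le1/2$, the order of $\operatorname{err}(T,L,\delta)$ is as follows.

| $L(d)$ | fixed $\delta>0$ | $\delta=0$ | every $\delta$ |
|---|---|---|---|
| $c\ln(d+1)$, $c<1$ | $\log T$ | $\log T$ | $\log T$ |
| $\ln(d+1)$ | $\sqrt{\log T}$ | $\log T/\log\log T$ | $\sqrt{\log T}+\Delta/\log(2+\Delta)$ |
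| $c\ln(d+1)$, $c>1$ | $\log\log T$ | $\log T/\log\log T$ | $\log\log T+\Delta/\log(2+\Delta)$ |
| $\varepsilon\ln^\lambda(d+1)$ | $\log\log\log T$ | $\log T/(\log\log T)^\lambda$ | $\log\log\log T+\Delta/\log^\lambda(2+\Delta)$ |
| $\varepsilon d^\alpha$ | $\log^*T$ | $(\log T)^{1/(1+\alpha)}$ | $\log^*T+\Delta^{1/(1+\alpha)}$ |

The upper bound proved in [2] is $O(\log T)$ in every row. The last column also shows that a polynomially small $\delta$ gives no asymptotic advantage over $\delta=0$.

### 1.2 Technical Overview

**Upper bounds.** Changing the bit at time $j$ adds a unit step to the running sums. To hide that change until time $\tau$, it suffices that the noise could have produced the same step on $[j,\tau]$.

We build the noise from layers of long, rare *pulses*. A layer that starts a pulse with probability about $e^{-L(d)}$ per time step can account for a step at any age beyond $d$. The same layer is usually silent throughout a window much shorter than $e^{L(d)}$. We can therefore clip it to $[-1,1]$ and still use it for ages from $d$ to nearly $e^{L(d)}$. Each iteration of $d\mapsto e^{L(d)}$ costs one unit of error.

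For $L(d)=\ln d$ this iteration stalls. We then add $A$ levels of the dyadic noise of [2, 9], so that pulses need only start at multiples of $2^A$. This costs $O(A)$ error once and extends the reach of every layer by a factor $2^{\Omega(A)}$. It is the origin of the factor $2^k$ in the recursion.

The threshold $c=1$ balances the cost $c\ln d$ of a step against the entropy $\ln d$ of its position. A similar balance governs one-dimensional spin models with inverse-square interactions [1].

**Lower bound.** An integer error sequence bounded by $C$ sets only $O(C)$ records in any window. At most time scales, however, adding a unit step at a random position creates a record soon afterwards. An observer who waits for records can thus detect the step while the changed bit is still young.

A decoding lemma then narrows the position to $e^{O(C)}$ candidates, however long the window is. This independence of the length makes the bound tight at $c=1$.

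From [3, 13] we take the idea of telescoping block extrema across scales, and from [13] the experiment of flipping one bit of a uniform stream and tagging its possible positions. Randomized decoders appear in privacy lower bounds in [3, 10]. The record test and our particular decoder are, to our knowledge, new.

## 2 Preliminaries

Write $\Sigma_t(x)=x_1+\dots+x_t$. Let $\mathbf 1_{\ge j}$ be the sequence that is $0$ before $j$ and $1$ from $j$ on, and let $\operatorname{clip}_R$ be the projection onto $[-R,R]$.

The discrete Laplace distribution $\mathrm{DLap}(p)$ gives mass $\frac{1-p}{1+p}p^{|z|}$ to each integer $z$ [11]. For $Z\sim\mathrm{DLap}(p)$, summing a geometric series gives
$$\Pr[Z\ne0]\le2p,\qquad \mathbb E\,e^{\theta|Z|}\le1+4pe^\theta\quad\text{if }pe^\theta\le1/2. \tag{1}$$

**Helpful lemmas.** All our algorithms add noise that is independent of the data.

**Definition 2.1.** A random sequence $N$ is an *$(\ell,\delta)$-mask* if for every index $j$ there is an event $E_j$ of probability at least $1-\delta$ such that, for all indices $\tau\ge j$, signs $\sigma\in\{\pm1\}$ and measurable $S$,
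$$\Pr\big[E_j\text{ and }(N+\sigma\mathbf 1_{\ge j})_{\le\tau}\in S\big]\le e^{\ell(\tau-j+1)}\Pr[N_{\le\tau}\in S].$$

The event $E_j$ does not depend on $\tau$. Our algorithms therefore use a single exceptional event for the whole lifetime of a bit, which is more than Definition 1.1 requires.

We verify masks by shifting coins, as in [2, Fact 2.1]. A *shift* adds constants to finitely many of the random variables that define $N$. It has *cost* at most $c$ if their joint density at any point is at most $e^c$ times the density at the shifted point. By a change of variables, the inequality above holds if some shift of cost at most $\ell(\tau-j+1)$ adds $\sigma\mathbf 1_{\ge j}$ to $N_{\le\tau}$ whenever $E_j$ occurs. Shifting a $\mathrm{DLap}(p)$ variable by $\pm1$ costs $\ln(1/p)$.

The next lemma combines standard batching with the delay used in [2].

**Lemma 2.2.** Let $B\ge1$ be an integer, and let $N$ be an $(\ell,\delta)$-mask with $\ell(n)\le L(Bn)$ for all $n\ge1$. At time $t$, set $i=\lfloor t/B\rfloor-1$ and output $\Sigma_{iB}(x)+N_i$, or $0$ if $i\le0$. This algorithm is $(L,\delta)$-private. Its error is at most $2B+|N_i|$, or $2B$ if $i\le0$.

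*Proof.* Fewer than $2B$ bits are left out of each sum, which gives the error bound. The outputs up to time $\tau$ are determined by the values $\Sigma_{iB}(x)+N_i$ with $i\le\tau'=\lfloor\tau/B\rfloor-1$. Changing $x_j$ adds $\pm\mathbf 1_{\ge j'}$ to these values, where $j'=\lceil j/B\rceil$. If $j'>\tau'$, nothing changes. Otherwise $B(\tau'-j'+1)\le\tau-j$, and Definition 2.1 gives the claim. ∎

## 3 Warmup

For linear expiration, pulses alone suffice.

**Lemma 3.1.** Let $L(d)=\varepsilon d$, $0<\delta\le1/2$ and $T\ge2$. Some $(L,\delta)$-private algorithm for streams of length $T$ always has error at most $\log^*T+2\lceil\varepsilon^{-1}\ln(16/\delta)\rceil$.

*Proof.* Let $B=\lceil\varepsilon^{-1}\ln(16/\delta)\rceil$, $D_0=1$, $D_k=2^{D_{k-1}}$ and $K=\log^*T$, so that $D_K\ge T$. For $1\le k\le K$ and $u\ge1$, draw independent $Z_{k,u}\sim\mathrm{DLap}(e^{-\varepsilon BD_{k-1}})$. Set
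$$X^k_t=\sum_{u:\,u\le t<u+D_k}Z_{k,u},\qquad N_t=\sum_{k=1}^K\operatorname{clip}_1(X^k_t).$$

**Privacy.** Let $E_j$ be the event that $X^k$ vanishes on $[j,j+D_k)$ for every $k$. At most $2D_k$ variables of layer $k$ affect this window. By (1), $E_j$ fails with probability at most
$$4\sum_k(2e^{-\varepsilon B})^{D_{k-1}}\le4\sum_{r\ge1}(\delta/8)^r\le\delta.$$
Given $n=\tau-j+1\le T$, choose $k$ with $D_{k-1}\le n\le D_k$ and add $\sigma$ to $Z_{k,j}$. This costs $\varepsilon BD_{k-1}\le L(Bn)$. On $E_j$ it changes $X^k$ from $0$ to $\sigma$ on $[j,\tau]$, and it changes nothing before $j$. So Lemma 2.2 applies.

**Accuracy.** We always have $|N_t|\le K$, so the error is at most $K+2B$. ∎

## 4 Proof of the Upper Bounds

Both upper bounds use the same noise, with different parameters. The parameters are:

- an integer $A\ge1$, with $G=2^A$;
- reals $\gamma\in(0,1/2]$ and $\theta>0$;
- integers $G=D_0<D_1<\dots<D_K$ and probabilities $p_1,\dots,p_K\in(0,1)$;
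- a cap $R\in[1,\infty]$, with $R_k=R+4k$.

> **Algorithm 1: Layered noise**
>
> 1. Divide time into consecutive *cells* of length $G$. The *nodes* of a cell are its $2G-1$ dyadic subintervals.
> 2. *Base layer.* Each node $I$ has a real variable $z_I$. Put $X^0_t=\sum_{I\ni t}z_I$, and let $M$ be the maximum of $|X^0_t|$ over the cell. Independently in each cell, draw $(z_I)$ with density proportional to $\exp\big(-\frac\gamma3\sum_I|z_I|-\theta M\big)$.
> 3. *Pulse layers.* For $1\le k\le K$ and each time $u$ at which a cell starts, independently draw $Z_{k,u}\sim\mathrm{DLap}(p_k)$. Put $X^k_t=\sum_{u:\,u\le t<u+D_k}Z_{k,u}$.
> 4. *Clipping.* Put $Y^0_t=X^0_t$ and $Y^k_t=\operatorname{clip}_{R_{k-1}}(Y^{k-1}_t)+X^k_t$. Return $N_t=\operatorname{clip}_{R_K}(Y^K_t)$.

The base layer is the dyadic noise of [2, 9], reweighted by a norm in the manner of [12].

### 4.1 Privacy of the Layered Noise

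**Lemma 4.1.** Let $M_0=6(A+1)/\gamma$.

(a) For every interval $J$ of length $n\le G$ and every sign $\sigma$, a shift of cost at most $\gamma\ln(2n)+2\theta$ adds $\sigma$ to $X^0$ exactly on $J$.

(b) In each cell, $\mathbb E\,e^{\theta M}\le e^{\theta M_0}$.

*Proof.* (a) The maximal nodes contained in $J$ partition $J$, and at most two of them have any given length. There are thus at most $2\log_2(2n)\le3\ln(2n)$ of them. Add $\sigma$ to their variables. The interval meets at most two cells, and $M$ changes by at most $1$ in each.

(b) Let $\mathbb E_0$ denote expectation when $\theta=0$. The $z_I$ are then independent Laplace variables with $\mathbb E_0e^{\pm\gamma z_I/6}=4/3$. Hence
$$\mathbb E_0e^{\gamma M/6}\le2G(4/3)^{A+1}\le e^{A+1},$$
and Jensen's inequality gives $\mathbb E_0M\le M_0$. Applying it again,
$$\mathbb E\,e^{\theta M}=1/\mathbb E_0e^{-\theta M}\le e^{\theta M_0}.\qquad∎$$

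Let $F_{k,t}$ be the event $|Y^k_t|>R_k-1$. It is empty when $R=\infty$.

**Lemma 4.2.** The sequence $(N_t)_{t\le D_K}$ is an $(\ell,\delta)$-mask if the following conditions hold.

1. $\gamma\ln(2n)+2\theta\le\ell(n)$ for $1\le n\le G$.
2. $\gamma\ln(2G)+2\theta+\ln(1/p_k)\le\ell(n)$ for $1\le k\le K$ and $D_{k-1}<n\le D_k$.
3. For every $j$, the union of the events $F_{k,t}$ over $0\le k\le K$ and $j\le t<j+D_k$ has probability at most $\delta$.

*Proof.* Let $E_j$ be the complement of the union in condition 3, and let $n=\tau-j+1$. If $n\le G$, shift the base layer on $[j,\tau]$. Otherwise choose $k$ with $D_{k-1}<n\le D_k$, and let $u\in(j,j+G]$ be the next start of a cell. Shift the base layer on $[j,u)$ and add $\sigma$ to $Z_{k,u}$. In both cases the cost is at most $\ell(n)$.

No layer changes before time $j$. At each $t\in[j,\tau]$ exactly one layer changes, and it changes by $\sigma$. Its index $h$ satisfies $t<j+D_h$. On $E_j$ we therefore have $|Y^i_t|\le R_i-1$ for all $i\ge h$. By induction on $i$, each of these $Y^i_t$ changes by $\sigma$ and is unaffected by clipping, both before and after the shift. So $N_t$ changes by $\sigma$. ∎

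### 4.2 Proof of Theorem 1.2

Choose constants $\gamma\in(0,1/2]$ and $B\ge1$ such that $L(Bn)\ge\gamma\ln(2n)+3$ for all $n\ge1$. This is possible because $L(d)=\Omega(\log d)$. Put $\ell(n)=L(Bn)-1$.

**Bounded streams.** For every integer $m\ge\log_2(2/\delta)$, we construct an $(\ell,\delta/2)$-mask of length $n_m$ whose entries are bounded by $O(m)$.

Take $\theta=1$, $A=6m+20$ and $R=M_0+m+3$. Let $D_1<\dots<D_K$ be those of $n_1,\dots,n_m$ that exceed $G$. Then $0\le K\le m$ and $D_K\ge n_m$. If $D_k=n_i$, set
$$p_k=e^3(2G)^\gamma e^{-L(n_{i-1})}.$$
Since $n_i\le2^{m+1}e^{L(n_{i-1})}$,
$$p_k\le p_kD_k/G\le2^{m+6}/\sqrt G=2^{-2m-4}. \tag{2}$$

Condition 1 of Lemma 4.2 holds by the choice of $B$. The left side of condition 2 equals $L(n_{i-1})-1$. This is at most $\ell(n)$, because $n>D_{k-1}\ge n_{i-1}$.

For condition 3, the window $[j,j+G)$ meets at most two cells. By Lemma 4.1(b) and Markov's inequality, the events $F_{0,t}$ contribute at most $2e^{-m-2}\le\delta/4$.

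For $k\ge1$, the event $F_{k,t}$ requires $X^k_t\ne0$. At most $3D_k/G$ variables of layer $k$ affect $[j,j+D_k)$. By (1) and (2), the pulse layers together contribute at most $6m\,2^{-2m-4}\le\delta/4$. Finally, $|N_t|\le R+4K=O(m)$.

**Unbounded streams.** Let $m_r=2^r\lceil\log_2(2/\delta)\rceil$. Divide the indices into consecutive epochs $r=0,1,\dots$ of lengths $n_{m_r}$. Give epoch $r$ an independent mask as above, with $m=m_r$, and an independent Laplace variable $\xi_r$ of scale $1$. The noise in epoch $r$ is its own mask plus $\sum_{r'<r}\operatorname{clip}_{m_0+1}(\xi_{r'})$.

For $j$ in epoch $r$, intersect $E_j$ with the event $|\xi_r|\le m_0$, which fails with probability $e^{-m_0}\le\delta/2$. Apply the shift for that epoch's mask up to $\tau$ or the end of the epoch, whichever comes first. Also add $\sigma$ to $\xi_r$. This costs $1$ and produces the step in all later epochs.

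The total cost is at most $L(B(\tau-j+1))$, so Lemma 2.2 gives an $(L,\delta)$-private algorithm.

**Accuracy.** The noise in epoch $r$ is $O(m_r+rm_0)=O(m_r)$. For $r=0$ this is $O(\log(1/\delta))$. If time $t$ uses an index in epoch $r\ge1$, then $t>n_{m_{r-1}}$, and so $m_r<2\kappa_L(t)$. ∎

### 4.3 Proof of the Upper Bound in Theorem 1.4

When $\delta$ is small, asking all pulse layers to be silent is too expensive. We let them share the spare room under the caps.

**Parameters.** Write $\kappa=\kappa_L(T)$. Let $C$ be the least integer with
$$C\ge\max\{\kappa,P_L(\Delta),c_0,20\}\qquad\text{and}\qquad L(C)\ge2c_0+16.$$
A steep function is unbounded, so $C=O(\kappa+P_L(\Delta))$. Take $B=C$ and $\ell(n)=L(Cn)$, and define the non-decreasing function
$$s(n)=\inf_{n'\ge n}\big(\ell(n')-\ln n'\big).$$
Steepness gives
$$\ell(n)-c_0\le\ln n+s(n)\le\ell(n). \tag{3}$$
In particular $s(1)\ge L(C)/2$. Set $\theta=s(1)/8$. Since $CL(C)\ge\Delta$,
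$$\theta\ge\max\{1,\Delta/(16C)\}. \tag{4}$$
Take $\gamma=1/2$, $A=4C$ and $K=4\kappa$. For $1\le k\le K$, put
$$w_k=\frac{s(D_{k-1})+\ln G}{4},\qquad D_k=\lceil e^{w_k}D_{k-1}\rceil,\qquad p_k=\frac{G\,e^{-2w_k}}{D_{k-1}}.$$
The $w_k$ are non-decreasing, and each is at least $\max\{12,2\theta\}$.

**Length.** By (3) and the choice of $A$,
$$\ln D_{k+4}\ge\ln D_k+4w_{k+1}\ge L(D_k)-c_0+\ln G\ge L(D_k)+(\kappa+1)\ln2 .$$
Induction gives $D_{4i}\ge n_i$ for $i\le\kappa$. Hence $D_K\ge T$.

**Cost of the shifts.** Since $s(1)\ge8$, we have $\frac12\ln(2n)+\frac14s(1)\le\ln n+s(n)\le\ell(n)$. This is condition 1 of Lemma 4.2. The left side of condition 2 equals
$$\ln D_{k-1}+\tfrac12s(D_{k-1})+\tfrac14s(1)+\tfrac12\ln2\le\ln D_{k-1}+s(D_{k-1})\le\ell(D_{k-1}),$$
so that condition holds as well.

**Moments.** Put $\theta_0=\theta$ and $\theta_k=w_k/2$ for $k\ge1$. These weights are non-decreasing. For $k\ge1$, the variable $X^k_t$ is a sum of at most $2D_k/G\le4e^{w_k}D_{k-1}/G$ independent terms. By (1),
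$$\mathbb E\,e^{\theta_k|X^k_t|}\le\exp(16e^{-w_k/2})\le2. \tag{5}$$

**The case $\delta<1/T$.** Here $\Delta=\ln T$. Take $R=\infty$. Condition 3 then holds with $\delta=0$, so the algorithm is $(L,0)$-private.

Lemma 4.1(b) and (5) give $\mathbb E\,e^{\theta|N_t|}\le2^Ke^{\theta M_0}$. By Markov's inequality and a union bound, with probability at least $1-1/(3T)$,
$$\max_{t\le T}|N_t|\le M_0+\frac{K\ln2+\ln(3T^2)}{\theta}.$$
This is $O(C)$ by (4).

**The case $\delta\ge1/T$.** Here $\delta=e^{-\Delta}$. Take
$$R=1+M_0+\frac{\Delta+\ln(2G)}{\theta}.$$
By (4), we always have $|N_t|\le R+4K=O(C)$. It remains to check condition 3.

Fix $k$ and $t$. Put $V_0=|X^0_t|-(R-1)$ and $V_h=|X^h_t|-3$ for $h\ge1$. Clipping never increases absolute values, so
$$|Y^k_t|\le\sum_{h=0}^k|X^h_t|,\qquad |Y^k_t|\le R_{i-1}+\sum_{h=i}^k|X^h_t|\quad(1\le i\le k).$$
On $F_{k,t}$ we have $|Y^k_t|>R+4k-1$. Every suffix sum $V_i+\dots+V_k$, for $0\le i\le k$, is then positive. With $\theta_{-1}=0$, it follows that
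$$\sum_{h=0}^k\theta_hV_h=\sum_{i=0}^k(\theta_i-\theta_{i-1})(V_i+\dots+V_k)\ge0.$$
The layers are independent. Markov's inequality, Lemma 4.1(b) and (5) give
$$\Pr[F_{k,t}]\le e^{-\theta(R-1-M_0)}\prod_{h=1}^k2e^{-3w_h/2}\le\frac{\delta}{2G}\prod_{h=1}^k\frac{D_{h-1}}{2D_h}=\frac{\delta}{2^{k+1}D_k}.$$
The second inequality uses $D_h\le2e^{w_h}D_{h-1}$ and $w_h\ge12$. Summing over the $D_k$ values of $t$, and then over $k$, proves condition 3.

In both cases Lemma 2.2 adds at most $2C$ to the error. ∎

## 5 Lower Bounds

### 5.1 Locating a Step in Bounded Noise

**Lemma 5.1.** Fix $n\ge1$ and a set $\mathcal H$ of $H$ consecutive integers. One can assign to each $y\in\mathbb Z^n$ a set $\operatorname{List}(y)\subseteq[n]$ of size at most $e^{700H}$ with the following property. For every $v\in\mathcal H^n$, at least $99\%$ of the positions $j\in[n]$ satisfy $j\in\operatorname{List}(v+\mathbf 1_{\ge j})$.

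*Proof.* By translation, assume $\mathcal H=\{1,\dots,H\}$. Set $y_{n+1}=\infty$ and consider the following randomized decoder. It starts with a pointer $a=0$ and runs one round for each $h=H,H-1,\dots,1$:

1. Let $b$ be the first position after $a$ with $y_b>h$.
2. Let $a'$ be the first position after $a$ with $y_{a'}\ge h$. With probability $(a'-a)^2/(b-a)^2$, end the round. Otherwise move the pointer to $a'$ and repeat this step.

We have $a'\le b$, and the round ends for certain if $a'=b$. The decoder is therefore well defined. After the last round it outputs $a+1$.

Let $\pi_j(y)$ be the probability of output $j$, and put $\operatorname{List}(y)=\{j\in[n]:\pi_j(y)\ge e^{-700H}\}$. The size bound is immediate. By Markov's inequality, it suffices to prove
$$\sum_{j=1}^n\ln\frac1{\pi_j(v+\mathbf 1_{\ge j})}\le7Hn. \tag{6}$$

Let $\Gamma_h=\{0,n+1\}\cup\{t:v_t\ge h\}$. A *gap* of $\Gamma_h$ is a pair of consecutive elements. Fix $j$, let $y=v+\mathbf 1_{\ge j}$, and let $(a_h,b_h)$ be the gap with $a_h<j\le b_h$. Then $a_{H+1}=0$ and $a_1=j-1$. The output is $j$ if each round $h$ takes the pointer from $a_{h+1}$ to $a_h$.

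Suppose round $h$ starts at $a_{h+1}\in\Gamma_h$. For $a_{h+1}<t<j$ we have $y_t=v_t\le h$. For $t\ge j$ we have $y_t>h$ exactly when $t\in\Gamma_h$. Thus $b=b_h\ge j$.

While $a<a_h$, the pair $(a,a')$ is a gap of $\Gamma_h$ with $a'<j$. The pointer moves on with probability at least $1-(a'-a)^2/(j-a)^2$. When $a=a_h$, we have $a'\ge j$, so the round ends with probability at least $(j-a_h)^2/(b_h-a_h)^2$. Consequently
$$\ln\frac1{\pi_j(y)}\le\sum_{h=1}^H\Bigg[2\ln\frac{b_h-a_h}{j-a_h}+\sum_{\substack{\text{gaps }(a,a')\text{ of }\Gamma_h\\ a'<j}}\ln\frac{(j-a)^2}{(j-a)^2-(a'-a)^2}\Bigg].$$

Now sum over $j$. Through the first term, a gap of length $g$ contributes at most $2\ln(g^g/g!)\le2g$. Through the second, it contributes at most $g\ln4$, because for every $r>g$,
$$\prod_{m=g+1}^r\frac{m^2}{m^2-g^2}=\binom{2g}{g}\frac{(r!)^2}{(r-g)!\,(r+g)!}\le4^g.$$
The gaps of each $\Gamma_h$ have total length $n+1\le2n$. Since $2(2+\ln4)<7$, inequality (6) follows. ∎

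### 5.2 Proof of Theorem 1.3

Let $\mathcal A$ attain $C=\operatorname{err}(T,L,\delta)$. Rounding each output to a nearest integer preserves privacy and the error bound, so assume that the outputs are integers.

Put $H=2C+1$, $K=200C$ and $Q=2^{4000C}$. Then $Q\ge200(H+1)e^{700H}$. Let $d_0=1$, and let $d_{k+1}$ be the least power of two that is at least
$$\max\{128d_k,\ Qe^{L(2d_k)}\}.$$

**It suffices to show that $T<d_K$.** We claim that $2d_k\le n_i$ for $i=4000C+2+7k$. This is clear for $k=0$. If it holds for $k$, then
$$2d_{k+1}\le\max\{128n_i,\ 4Qe^{L(n_i)}\}\le n_{i+7}.$$
So $T<d_K$ implies $\kappa_L(T)\le4000C+2+7K\le5402C$.

Suppose instead that $T\ge d_K$, and restrict $\mathcal A$ to the first $n=d_K$ steps.

**The test.** Partition $[n]$ into consecutive *$k$-blocks* of length $d_k$. These partitions are nested. For $0\le k<K$ and $j\in[n]$, let $W$ be the $k$-block and $U$ the $(k+1)$-block that contain $j$. Let $W^+$ be the interval of length $d_k$ immediately after $W$.

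For $y\in\mathbb Z^n$, call $t\in U$ a *record* of $U$ if $-C\le y_t\le C+1$ and $y_t$ exceeds every earlier value of $y$ in $U$. Say that $y$ *tags* $(k,j)$ if all of the following hold:

- $W^+\subseteq U$;
- $W\cup W^+$ contains a record of $U$;
- $j\in\operatorname{List}(y|_W)$, where Lemma 5.1 is applied on $W$ with $\mathcal H=\{-C,\dots,C\}$.

This depends only on coordinates of $y$ before time $j+2d_k$.

**Few positions are tagged.** Fix any $y\in\mathbb Z^n$ and any $k$. A block $U$ has at most $H+1$ records, and each record serves at most two blocks $W$. Hence at most $2(H+1)e^{700H}\le Q/100$ positions of $U$ are tagged at level $k$. For uniform $j$, this gives
$$\Pr_j[y\text{ tags }(k,j)]\le e^{-L(2d_k)}/100. \tag{7}$$

**A step is usually tagged.** Fix $v\in\{-C,\dots,C\}^n$. We show that, for uniform $(k,j)$,
$$\Pr_{k,j}[v+\mathbf 1_{\ge j}\text{ tags }(k,j)]\ge0.97. \tag{8}$$
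We exclude three events, each of probability at most $1/100$.

1. The block $W$ is the last in $U$. This has probability at most $1/128$.
2. The list misses $j$. Lemma 5.1 bounds this probability.
3. We have $W^+\subseteq U$ and $\max_{W^+}v<\max_Uv$.

For the third event, let $\mu_k$ be the average of the maxima of $v$ over the $k$-blocks. The maximum over a $k$-block falls short of the maximum over its $(k+1)$-block by a non-negative integer. So the fraction of $k$-blocks that fall short is at most $\mu_{k+1}-\mu_k$. The map $W\mapsto W^+$ is injective. Averaging over $k$ bounds the probability by $(\mu_K-\mu_0)/K\le2C/K=1/100$.

Outside these events, the maximum of $v+\mathbf 1_{\ge j}$ on $U$ equals $\max_Uv+1$. It is attained in $W^+$ and is not attained before $j$. Its first occurrence is therefore a record in $W\cup W^+$. This proves (8).

**Applying privacy.** Fix $(k,j)$ and a stream $x$ with $x_j=1$. Let $x'$ be $x$ with that bit set to $0$. Definition 1.1 gives
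$$\Pr[\mathcal A(x)-\Sigma(x')\text{ tags }(k,j)]\le e^{L(2d_k)}\Pr[\mathcal A(x')-\Sigma(x')\text{ tags }(k,j)]+\delta .$$
Here $\mathcal A(x)-\Sigma(x')=\mathcal A(x)-\Sigma(x)+\mathbf 1_{\ge j}$.

Multiply by $2^{-n}$ and sum over the streams with $x_j=1$. For a uniform stream $x$ with error sequence $v=\mathcal A(x)-\Sigma(x)$, we obtain
$$\Pr[x_j=1\text{ and }v+\mathbf 1_{\ge j}\text{ tags }(k,j)]\le e^{L(2d_k)}\Pr[v\text{ tags }(k,j)]+\delta/2 .$$

Average this over $(k,j)$. By (7), the right side is at most $0.01+0.25$. The event that $x_j=1$ and $\|v\|_\infty\le C$ has probability at least $1/3$. By (8), the left side is therefore at least $1/3-0.03>0.26$, a contradiction. ∎

### 5.3 Proof of the Lower Bound in Theorem 1.4

Theorem 1.3 supplies the term $\kappa_L(T)$. For the other term we carry $\delta$ through the packing argument of [2, 9].

Let $C=\operatorname{err}(T,L,\delta)$ and $m=2C+1$, and suppose first that $m\le T$. For $1\le i\le\lfloor T/m\rfloor$, let $S_i$ be the event that $im$ is the first multiple of $m$ at which the output exceeds $C$. These events are disjoint, so one of them has probability at most $2m/T$ on the all-zero stream.

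That event has probability at least $2/3$ on the stream whose ones fill $((i-1)m,im]$. Changing these $m$ bits one at a time, with $\tau=im$, gives
$$2/3\le e^{mL(m)}(2m/T+m\delta)\le3m\,e^{mL(m)-\Delta}.$$
Thus $\Delta\le m(L(m)+2)$. This also holds if $m>T$, since $\Delta\le\ln T$.

Choose a constant $d^*$ with $L(d^*)\ge1$. Then $m'=\max\{3m,d^*\}$ satisfies $m'L(m')\ge m(L(m)+2)\ge\Delta$. Hence $P_L(\Delta)\le m'=O(C)$. ∎

## 6 Conclusion

For fixed $\delta\in(0,1/2]$ and at least logarithmic expiration, the optimal maximum error of a binary counter is $\Theta(\kappa_L(T))$. For steep expiration functions, the only further obstacle as $\delta$ decreases to zero is the packing bound.

Several questions remain. We have not determined the dependence on $\delta$ for general non-steep functions, or the optimal error for sub-logarithmic expiration. Our pulses rely on integer steps, whereas the algorithm of [2] accepts inputs in $[0,1]$. We also make no claim to match its time and space bounds.

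## A Omitted Proof of Corollary 1.5

Let $u_k=\ln n_k$. Then $u_k\ge k\ln2$ and
$$0\le u_k-k\ln2-L(n_{k-1})\le\ln2.$$

**Logarithmic expiration.** For $L(d)=c\ln(d+1)$ we get $u_k=cu_{k-1}+\Theta(k)$. So $u_k$ is $\Theta(k)$ for $c<1$, $\Theta(k^2)$ for $c=1$, and $\Theta(c^k)$ for $c>1$. Accordingly, $\kappa_L(T)$ is $\Theta(\log T)$, $\Theta(\sqrt{\log T})$ or $\Theta(\log\log T)$. In each case $P_L(\Delta)=\Theta(\Delta/\log(2+\Delta))$.

**Polylogarithmic expiration.** For $L(d)=\varepsilon\ln^\lambda(d+1)$ and large $k$, we get $\ln u_k=\lambda\ln u_{k-1}+O(1)$. Since $u_k\to\infty$, it follows that $\ln u_k=\Theta(\lambda^k)$ and $\kappa_L(T)=\Theta(\log\log\log T)$. Here $P_L(\Delta)=\Theta(\Delta/\log^\lambda(2+\Delta))$.

**Polynomial expiration.** For $L(d)=\varepsilon d^\alpha$ we get $\ln u_k=\alpha u_{k-1}+O(1)$. Since $u_k\to\infty$, this gives $\kappa_L(T)=\Theta(\log^*T)$. Here $P_L(\Delta)=\Theta(\Delta^{1/(1+\alpha)})$.

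The functions in the last four rows of the table are steep, so Theorem 1.4 applies to them. In the first row, the lower bound is Theorem 1.3.

For the upper bound in that row, [2, Lemma 3.4] gives, for every $\varepsilon'>0$, a purely private counter with loss $\varepsilon'(2\log_2(d+1)+2)$ and maximum error $O(\log T/\varepsilon')$ with probability at least $2/3$. Delay its outputs by one step and take $\varepsilon'=c/3$. Its loss is then zero at age $0$ and at most $c\ln(2d)$ at age $d\ge1$. Halving $\varepsilon'$ brings this below $c\ln(d+1)$, and the error remains $O(\log T)$. ∎
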